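# CONTINUITY OF OPTIMAL CONTROLS UNDER INTEGRAL RESTRAINTS

Claude

*Autonomous unpublished manuscript*

Let a control $u$ with values in $E_m$ govern a response $x$ with values in $E_n$ through

$$x'=f(t,x,u)=a(t,x)+b(t,x)u,\tag{1}$$

where $a$ and $b$ are smooth. Let the cost $\int f_0(t,x,u)\,dt$ be minimized under the integral restraints

$$\int g_k(t,x,u)\,dt\le c_k,\qquad k=1,\dots,N.\tag{2}$$

Suppose that the integrands are convex in $u$ and locally Lipschitz, with bounds of quadratic growth, and that $f_0$ is uniformly convex in $u$. Suppose also that there are no pointwise restraints, and that either the final state is free or (1) is linear in $(x,u)$. We ask for how many levels $c=(c_1,\dots,c_N)$ an optimal control can be discontinuous.

These levels form a set of Hausdorff dimension at most $N-1/2$. If each $g_k$ is either uniformly convex in $u$, or smooth and linear in $u$, the bound falls to $N-3/4$. Neither bound can be lowered. Both come from a criterion for a single level. If raising the levels by $\delta$ lowers the minimum by $O(\delta^\theta)$, with $\theta>1/2$ in the first case and $\theta>1/4$ in the second, then every optimal control is Hölder continuous. At the exponents $1/2$ and $1/4$ themselves, jumps can occur.

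Stoddart [11] showed that, under a compactness condition, a problem with convex integral restraints has an optimal control at every level for which the restraints can be met. His theorem needs no normality assumption, and it gives no continuity of the control. Continuity is usually obtained from a multiplier rule. Clarke [4, § 6.4] showed that the multiplier of the cost can be taken nonzero when the problem is calm, which is the case $\theta=1$ above, and that almost every level is calm. For smooth data, this confines discontinuous optimal controls to a null set of levels. We know of no finer bound in the literature. Clarke and Vinter [5] studied regularity for linear systems. Sarychev and Torres [10] proved boundedness of optimal controls for (1), apart from abnormal ones.

Abnormal minimizers have been studied mostly for shortest paths, where $a=0$ and the columns of $b$ are bracket generating. Leonardi and Monti [8] and Hakavuori and Le Donne [7] excluded corners. Lokutsievskiy and Zelikin [9] proved Hölder continuity of the control in $L_p$. The preprint [12] gives Besov estimates, and Hölder regularity when the step is at most five.

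Here we allow a drift and assume nothing about brackets, and corners do occur. The plan of replacing a short arc by a chord and then repairing the end point is that of [8]. Small loops at Lebesgue points of a control were used by Agrachev and Lee [1]. What we add is the criterion in terms of the minimum, its exact exponents, and the bounds on the exceptional levels. The last two sections treat problems in which the growth lies in a restraint, and the classical problems of [11].

**2. Definitions.** We call a real function $\phi(t,x,u)$ an "integrand" if it is convex in $u$ and, on each bounded set of points $(t,x)$,

$$|\phi(t,x,u)-\phi(t',x',u')|\le KR\,|u-u'|+KR^2(|t-t'|+|x-x'|),\tag{3}$$

where $R=1+|u|+|u'|$. An integrand is "regular" if, on each such set, $\phi-\mu|u|^2$ is convex in $u$ for some $\mu>0$. It is "linear" if $\phi=p(t,x)+u\cdot q(t,x)$ with $p,q$ of class $C^\infty$.

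Throughout, $a$ and $b$ are of class $C^\infty$ on $E_1\times E_n$, and $f_0,g_1,\dots,g_N$ are integrands. Let $\Gamma(c)$ be the class of pairs $(u,x)$ on intervals $[t_0,t_1]$, with $u\in L_2$, which satisfy (1), (2), and

$$t_0\in J_0,\quad t_1\in J_1,\quad x(t_0)\in G_0(t_0),\quad x(t_1)\in G_1(t_1).\tag{4}$$

The sets in (4) are arbitrary, except that we always assume:

(5) Either $G_1(t)=E_n$ for every $t$, or $a$ is affine in $x$ and $b$ is independent of $x$.

Let $V(c)$ be the infimum of the cost on $\Gamma(c)$, with the value $+\infty$ if $\Gamma(c)$ is empty. Put $\mathbf 1=(1,\dots,1)$. For $0<\theta\le1$, the level $c$ is "calm of order $\theta$" if $V(c)$ is finite and, for some $K$ and all small $\delta>0$,

$$V(c+\delta\mathbf 1)\ge V(c)-K\delta^\theta.\tag{6}$$

A control is called continuous if it agrees almost everywhere with a continuous function on its interval.

In §§ 3–5 we fix a pair $(u,x)$ on $J=[t_0,t_1]$. The letter $K$ denotes constants which may depend on the data and on this pair. Adjoin to the state the time $t$, and a coordinate $y_k=\int_{t_0}^t g_k\,dt$ for each linear $g_k$. Give every control $w$ a zeroth component $w_0=1$, which is not counted in $|w|$. Then $X=(t,x,y)$ obeys a system

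$$X'=\sum_{i=0}^m w_iF_i(X)$$

with smooth fields $F_i$. Only controls close to $u$ in $L_1$ will occur, so we may cut off these fields outside a compact neighbourhood of the given trajectory.

Let $X_w$ be the solution with control $w$ and the given initial value, and let $T(w)=X_w(t_1)$. Let $P_w(t)$ be the derivative at $X_w(t)$ of the flow from time $t$ to time $t_1$. For a smooth field $Y$, write

$$\langle Y\rangle_w(t)=P_w(t)\,Y(X_w(t)).$$

We omit the subscript when $w=u$. Put $[Y,Z]=(DZ)Y-(DY)Z$ and $F_{ij}=[F_i,F_j]$. The next three facts are standard consequences of the variational equation and Gronwall's inequality (see [2]).

(7) On bounded sets of $L_1$, both $X_w(t)$ and $\langle Y\rangle_w(t)$ are bounded and Lipschitz in $w$, uniformly in $t$.

$$\frac{d}{dt}\langle Y\rangle_w=\sum_{i=0}^m w_i\langle[F_i,Y]\rangle_w\quad\text{almost everywhere}.\tag{8}$$

$$T'(w)v=\sum_{j=1}^m\int_J v_j\langle F_j\rangle_w\,dt.\tag{9}$$

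Suppose that $v$ vanishes outside an interval $H$ and has integral zero, and let $\xi(t)=\int_{t_0}^t v$. Integration by parts in (9) gives

$$T(w+v)-T(w)=-\int_0^1\!\int_H\sum_{i=0}^m\sum_{j=1}^m (w+\rho v)_i\,\xi_j\,\langle F_{ij}\rangle_{w+\rho v}\,dt\,d\rho.\tag{10}$$

For an integrand $\phi$, write $\Phi(w)=\int_J\phi(t,x_w,w)\,dt$. By (3) and (7), for $w$ and $v$ in a bounded set of $L_2$,

$$|\Phi(w+v)-\Phi(w)|\le K\int_J(1+|w|+|v|)\,|v|\,dt.\tag{11}$$

**3. Two averaging theorems.** Let $I=[r,s]$ be a sufficiently short subinterval of $J$. Constants will not depend on $I$. Let $\bar u$ be the mean of $u$ on $I$, and let $u^I$ equal $\bar u$ on $I$ and $u$ elsewhere. Put

$$L=\int_I(1+|u|)\,dt,\qquad Q=\int_I(1+|u|)^2dt,\qquad D=\int_I|u-\bar u|^2dt.$$

Then $|I|\le L\le Q$ and $L\le K|I|^{1/2}$. Both $Q$ and $D$ tend to zero uniformly with $|I|$.

For $0\le\rho\le1$, let $u^\rho=u+\rho(u^I-u)$, and abbreviate the subscript $u^\rho$ to $\rho$. We have $\int_I(1+|u^\rho|)\,dt\le L$, and the numbers $n_i=\int_Iu_i^\rho\,dt$ do not depend on $\rho$. The flow across $I$ therefore has, at $X(r)$, the value and derivative

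$$X(r)+\sum n_iF_i(X(r))+O(L^2),\qquad \mathrm{Id}+\sum n_i\,DF_i(X(r))+O(L^2),$$

with main terms independent of $\rho$. The controls agree outside $I$. Hence, for each fixed field $Y$,

$$|X_\rho(t)-X(t)|+|\langle Y\rangle_\rho(t)-\langle Y\rangle(t)|\le KL^2\qquad(t\notin(r,s)).\tag{12}$$

With (8), this gives

$$|X_\rho(t)-X(t')|+|\langle Y\rangle_\rho(t)-\langle Y\rangle(t')|\le KL\qquad(t,t'\in I).\tag{13}$$

**THEOREM 1.** *Let $\phi$ be an integrand such that $\phi-\mu|u|^2$ is convex in $u$ near the graph of $x$, where $\mu\ge0$. Then*

$$\Phi(u^I)\le\Phi(u)-\mu D+KLQ.$$

*Proof.* The two integrals agree before $r$. After $s$ they differ by at most $KL^2\le KLQ$, by (3) and (12). On $I$, replace the first two arguments of $\phi$ by $(r,x(r))$. By (3) and (13), this changes each integral by at most $KLQ$. Now apply Jensen's inequality to $\phi(r,x(r),\cdot)-\mu|\cdot|^2$.

Averaging moves the final point by $O(L^2)$. We show that it does so mainly in directions where the displacement is easily undone. Define the subspaces

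$$W_1=\operatorname{span}\{\langle F_j\rangle(t):1\le j\le m,\ t\in J\},$$

$$W_2=W_1+\operatorname{span}\{\langle F_{ij}\rangle(t):1\le i,j\le m,\ t\in J\}.$$

The covectors annihilating $W_1$ are the abnormal multipliers of the extended system. Those annihilating $W_2$ also satisfy the condition of Goh [6]. We shall not use any necessary condition for optimality.

**THEOREM 2.** *The vector $e=T(u^I)-T(u)$ satisfies*

$$|e|\le KL^2,\qquad \operatorname{dist}(e,W_1)\le KL^3,\qquad \operatorname{dist}(e,W_2)\le KL^4.$$

*Proof.* Let $Y$ be a field and $W$ a subspace such that $\langle Y\rangle(t)\in W$ for all $t\in J$. We claim that

$$\operatorname{dist}(\langle Y\rangle_\rho(t),W)\le KL^2\qquad(t\in I,\ 0\le\rho\le1).\tag{14}$$

Consider the seminorm on $E_{m+1}$ given by

$$p(\omega)=\operatorname{dist}\Big(\sum_{i=0}^m\omega_i\langle[F_i,Y]\rangle(s),\,W\Big).$$

The derivative of $\langle Y\rangle$ lies in $W$ almost everywhere. By (8) and (13), therefore, $p(1,u(t))\le KL(1+|u(t)|)$ for almost every $t\in I$. Since $p$ is convex, Jensen's inequality gives

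$$\int_Ip(1,u^\rho)\,dt\le\int_Ip(1,u)\,dt\le KL^2.$$

A second use of (8) and (13) yields

$$\int_I\operatorname{dist}\Big(\frac d{dt}\langle Y\rangle_\rho,\,W\Big)dt\le KL^2.$$

At $t=s$, the inequality (14) follows from (12). Hence it holds throughout $I$.

Put $v=u^I-u$, so that $\int|v|\,dt\le2L$ and $|\xi|\le2L$. Then (10) gives $|e|\le KL^2$. By (9),

$$e=\int_0^1\!\int_I\sum_j v_j\langle F_j\rangle_\rho\,dt\,d\rho,$$

and (14), with $Y=F_j$ and $W=W_1$, gives the second estimate.

For $j\ge1$, the derivative of $\langle F_j\rangle$ is $\langle F_{0j}\rangle+\sum_{i\ge1}u_i\langle F_{ij}\rangle$, and it lies in $W_1$ almost everywhere. Thus $\langle F_{0j}\rangle(t)\in W_2$ for almost every $t$, and by continuity for every $t$. So (14) applies, with $W=W_2$, to every field $F_{ij}$ in (10). The scalar factors in (10) have absolute integral at most $KL^2$, and the third estimate follows.

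**4. A correction theorem.** We now remove the part of the error which lies in $W_2$.

**THEOREM 3.** *For each sufficiently short $I$, there is a bounded function $v$ from $J$ to $E_m$ such that*

$$|T(u^I+v)-T(u)|\le KL^4,\qquad \int_J(1+|u^I|+|v|)\,|v|\,dt\le KL^{3/2}.$$

*Proof.* By (9), $T'(u)$ maps the bounded functions onto $W_1$. Choose bounded functions $h_\kappa$ whose images form a basis of $W_1$. Extend this to a basis of $W_2$ by vectors

$$B_\nu=\langle F_{i_\nu j_\nu}\rangle(\tau_\nu),\qquad i_\nu,j_\nu\ge1.$$

A small change of the points $\tau_\nu$ preserves the basis property. We may therefore take them to be distinct interior Lebesgue points of $|u|$. Then

$$\int_H(1+|u|)\,dt\le K|H|\tag{15}$$

for every interval $H\subseteq J$ containing some $\tau_\nu$. These choices do not depend on $I$.

The estimate (15) holds also for $u^I$. Indeed, if $H$ meets $I$, then (15) applied to $H\cup I$ gives $|\bar u|\le K(|H|+|I|)/|I|$, and so $|H\cap I|\,|\bar u|\le2K|H|$.

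By Theorem 2,

$$-e=\sum\alpha_\kappa T'(u)h_\kappa+\sum\beta_\nu B_\nu+O(L^4),\qquad|\alpha_\kappa|\le KL^2,\quad|\beta_\nu|\le KL^3.$$

First add $v^0=\sum\alpha_\kappa h_\kappa$ to $u^I$. By (7) and (9), this changes $T$ by $T'(u^I)v^0+O(L^4)$. By (12) and (13),

$$|T'(u^I)v^0-T'(u)v^0|\le K(L^2+L|I|)\sup|v^0|\le KL^4.$$

Thus $v^0$ produces the first sum, up to $O(L^4)$.

We produce the nonzero terms $\beta_\nu B_\nu$ one at a time. Fix $\nu$, and write $\tau,p,q$ for $\tau_\nu,i_\nu,j_\nu$. Interchanging $p$ and $q$ if necessary, assume $\beta_\nu>0$. Define $\eta>0$ by $\pi\eta^2=\beta_\nu$, and let $H=[\tau,\tau+\eta]$. Since $\eta\le KL^{3/2}$, the intervals $H$ belonging to different $\nu$ are disjoint and lie in $J$.

Let $w$ be the control obtained so far. It satisfies $\|w-u\|_{L_1}\le KL$ and $\int_H(1+|w|)\,dt\le K\eta$. Choose complex numbers $z_1,\dots,z_{m+2}$ with $\sum k|z_k|^2=1$ such that

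$$\zeta(t)=\sum_{k=1}^{m+2}z_k\exp\big(2\pi\sqrt{-1}\,k(t-\tau)/\eta\big)$$

satisfies $\zeta(\tau)=0$ and $\int_H\zeta w_i\,dt=0$ for $1\le i\le m$. This is possible because there are only $m+1$ homogeneous linear conditions. Automatically, $\zeta(\tau+\eta)=0$ and $\int_H\zeta\,dt=0$.

On $H$, put $\xi_p=\eta\operatorname{Re}\zeta$ and $\xi_q=\eta\operatorname{Im}\zeta$. Let the other components of $\xi$ vanish, and let $\xi=0$ outside $H$. Then $|\xi|\le K\eta$ and $|\xi'|\le K$.

Apply (10) with $v=\xi'$. By (7), (8), and (15), each vector $\langle F_{ij}\rangle_{w+\rho v}(t)$ there is within $KL$ of $\langle F_{ij}\rangle(\tau)$. Replacing it by that constant vector causes an error at most $KL\eta^2\le KL^4$. All the integrals $\int_Hw_i\xi_j\,dt$, $0\le i\le m$, vanish by the choice of $\zeta$. What remains is

$$\frac12B_\nu\int_H(\xi_p\xi_q'-\xi_q\xi_p')\,dt=\pi\eta^2B_\nu=\beta_\nu B_\nu.$$

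Let $v$ be the sum of $v^0$ and these finitely many functions $\xi'$. The first assertion follows. For the second, note that $|v|\le KL^2$ outside the intervals $H$, while each $H$ contributes at most $K\eta\le KL^{3/2}$.

**5. The continuity theorem.**

**THEOREM 4.** *Let $f_0$ be regular, and let $(u,x)$ be optimal at a level $c$ which is calm of order $\theta$.*

(a) *If $\theta>1/2$, then $u$ is Hölder continuous with exponent $\theta-1/2$.*

(b) *If $\theta>1/4$ and each $g_k$ is regular or linear, then $u$ is Hölder continuous with exponent $\min(2\theta-1/2,\,1/4)$.*

*Proof.* Our variations keep $t_0$, $t_1$, and $x(t_0)$ fixed, so only the last condition in (4) needs attention. Under the first alternative of (5), it is vacuous. Under the second, $x_w(t_1)-x(t_1)$ is a continuous linear function of $w-u$. Its range has finite dimension, and is therefore attained on bounded functions. An error $\varepsilon$ in the final state can thus be removed by adding a function bounded by $K\varepsilon$. By (11), this changes each integral by at most $K\varepsilon$. We make this repair whenever it is needed.

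We first show that, for all short $I$,

$$D\le K(LQ)^{\gamma/2},\tag{16}$$

where $\gamma=2\theta$ in case (a) and $\gamma=\min(4\theta,3/2)$ in case (b). In both cases $1<\gamma\le2$.

In case (a), use the control $u^I$, with a repair of size at most $KL^2\le KLQ$. By Theorem 1, the resulting pair belongs to $\Gamma(c+KLQ\,\mathbf 1)$, and its cost is at most $V(c)-\mu D+KLQ$. Now (6) gives (16).

In case (b), use the control $u^I+v$ of Theorem 3, with a repair of size at most $KL^4$. Call the result $w$. The integral of each linear $g_k$ has changed by at most $KL^4$. By Theorem 1 and (11), the cost and each regular $g_k$ satisfy

$$\Phi(w)\le\Phi(u)-\mu D+K_1(LQ+L^{3/2})$$

with common constants $\mu>0$ and $K_1$. If $\mu D>K_1(LQ+L^{3/2})$, then $w$ meets all the regular restraints. Its pair then belongs to $\Gamma(c+KL^4\mathbf 1)$, and (6) applies. So in any event

$$D\le K(LQ+L^{3/2}+L^{4\theta}).$$

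Since $L^2\le LQ\le1$ for short $I$, this gives (16).

Let $A=A(I)=L/|I|$. Then $A\ge1+|\bar u|$, and so $Q\le2D+2AL$. If $D>AL$, we would have $LQ\le4D^2$ and hence $D\le KD^\gamma$. This is impossible for short $I$, because $D$ would be positive and small. Thus $Q\le4AL$, and (16) gives $D\le KAL^\gamma$. That is,

$$D/|I|\le KA^2L^{\gamma-1}.\tag{17}$$

Let $I'$ be either half of $I$. From (17) and $L\le K|I|^{1/2}$,

$$A(I')\le A(I)+2(D/|I|)^{1/2}\le A(I)\big(1+K|I|^{(\gamma-1)/4}\big).$$

Under repeated halving, the product of these factors converges. Hence $A$ is bounded on the dyadic subintervals of $J$, and $u$ is essentially bounded.

Now $L\le K|I|$, and (17) becomes

$$\frac1{|I|}\int_I|u-\bar u|^2dt\le K|I|^{\gamma-1}.$$

By Campanato's theorem [3], a function satisfying this inequality on all short subintervals agrees almost everywhere with a function which is Hölder continuous on $J$ with exponent $(\gamma-1)/2$. This proves the theorem.

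Part (b) covers pairs which have no normal multiplier. For example, minimize $\int_{-1}^1x'^2dt$ with $x(\pm1)=1$ and $\int_{-1}^1(x-t^2)^2dt\le c$. Integration by parts gives $V(\delta)\ge V(0)-4\sqrt{2\delta}$, so the level $0$ is calm of order $1/2$. But the optimal curve $x=t^2$ satisfies the Euler equation $x''=\lambda(x-t^2)$ for no $\lambda$.

**6. Exceptional levels.** Let $Z$ be the set of levels at which some optimal control is not continuous. We write $\dim$ for Hausdorff dimension.

**THEOREM 5.** *If $f_0$ is regular, then $\dim Z\le N-1/2$. If in addition each $g_k$ is regular or linear, then $\dim Z\le N-3/4$.*

*Proof.* Fix $0<\theta<1$, and consider the levels at which $V$ is finite but which are not calm of order $\theta$. By Theorem 4, it suffices to show that they form a set of dimension at most $N-1+\theta$. We may restrict attention to a bounded set of levels.

The function $M=\arctan V$ takes values in $[-\pi/2,\pi/2]$ and is nonincreasing in each variable. For $\delta=2^{-j}$, consider the cubes $z+[0,\delta)^N$, with $z\in\delta\mathbb Z^N$, which meet the bounded set. Call such a cube bad if

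$$M(z)-M(z+2\delta\mathbf 1)>\delta^\theta.$$

The corners $z$ lie on at most $K\delta^{1-N}$ lines parallel to $\mathbf 1$. On each line, the differences above are nonnegative and have sum at most $2\pi$. Hence at most $K\delta^{1-N-\theta}$ cubes are bad.

For $d>N-1+\theta$, the sum of $\delta^d$ over all bad cubes of all generations is therefore finite. So the points belonging to infinitely many bad cubes form a set of dimension at most $N-1+\theta$.

Let $c$ be any other point. For all large $j$, the corner $z$ of its cube satisfies

$$M(c)-M(c+\delta\mathbf 1)\le M(z)-M(z+2\delta\mathbf 1)\le\delta^\theta.$$

By monotonicity, $M(c)-M(c+\delta\mathbf 1)\le(2\delta)^\theta$ for all small $\delta$. If $V(c)$ is finite, this implies (6).

**7. The constants are best possible.**

**THEOREM 6.** *Optimal controls can be discontinuous if $\theta=1/2$ is allowed in Theorem 4(a), even with $C^\infty$ data, or if $\theta=1/4$ is allowed in Theorem 4(b), even with polynomial data. For each $N\ge1$, neither bound in Theorem 5 can be replaced by a smaller number.*

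*Proof.* We give two problems on $[-1,1]$, with $x'=u$ in $E_1$ and one restraint. Each has, at level $0$, a unique optimal control, and this control jumps at $t=0$. Each satisfies, for all $\delta>0$,

$$V(\delta)\ge V(0)-K_0\delta^\theta,\qquad V(-\delta)\ge V(0)+\Lambda\delta^\theta.\tag{18}$$

Here $\Lambda\ge0$ may be prescribed, and $K_0$ does not depend on $\Lambda$.

*The case $\theta=1/4$.* Require $x(\pm1)=1$, and take

$$f_0=u^2+\Lambda\max(|u|-1,0),\qquad g=x^3-3t^2x+\tfrac12.$$

The cost is regular and $g$ is linear in the sense of § 2. For $\Lambda=0$, both are polynomials. We have

$$\int g\,dt=\int(x-|t|)^2(x+2|t|)\,dt.\tag{19}$$

The curve $x=|t|$ has cost $2$ and makes (19) vanish.

Suppose that $\min x=-h<0$. Then $\int|u|\,dt\ge2+2h$, so the cost exceeds $2+2\Lambda h$. The integrand on the right of (19) can be negative only for $|t|<h/2$, and there it is at least $-9h^3/4$. Thus $\int g\,dt\le-\delta$ forces $h\ge\delta^{1/4}/2$. Curves with $x\ge0$ have $\int g\,dt\ge0$, with equality only for $x=|t|$. This proves the second inequality of (18). It also shows that $|t|$ is the unique optimal curve at level $0$.

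Now let $x$ have cost less than $2$, so that $x\ge0$. Put $\xi=x-|t|$ and $h=\xi(0)$. Then

$$\int u^2dt=2-4h+\int\xi'^2dt.$$

Hence $2h^2\le\int\xi'^2dt<4h$, and $0<h<2$. By the Schwarz inequality, $\xi\ge h/2$ for $|t|\le h/16$. So (19) is at least $h^4/64$. If it is at most $\delta$, the cost is at least $2-4h\ge2-12\delta^{1/4}$. Thus (18) holds with $K_0=12$.

*The case $\theta=1/2$.* Require $x(-1)=0$ and leave $x(1)$ free. Let $\psi$ be an even $C^\infty$ function which vanishes on $[-1,1]$, with $\psi''>0$ for $|u|>1$ and $\psi''=1$ for $|u|\ge2$. For $t\ne0$, define $u^*(t)$ by $\psi'(u^*(t))=t$. Then $u^*$ is increasing and jumps from $-1$ to $1$ at $t=0$. Take

$$f_0=u^2,\qquad g=\psi(u)-tu-\kappa,$$

with $\kappa$ chosen so that $\int g(t,u^*)\,dt=0$.

The difference $\Delta=g(t,u)-g(t,u^*(t))$ is nonnegative and vanishes only for $u=u^*(t)$. So $u^*$ is the only control admitted at level $0$, and $V(-\delta)=+\infty$.

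Let $0<h\le1$. We have $g_u\ge h$ for $u\ge u^*(t+h)$, and $g_u\le-h$ for $u\le u^*(t-h)$. Therefore, for almost every $t$,

$$|u-u^*(t)|\le u^*(t+h)-u^*(t-h)+\Delta/h.$$

At level $\delta\le1$, integration with $h=\delta^{1/2}$ gives $\int|u-u^*|\,dt\le K\delta^{1/2}$. Since $u^*$ is bounded on $[-1,1]$ and $u^2\ge u^{*2}+2u^*(u-u^*)$, the first inequality of (18) follows. For $\delta>1$, it follows from $V\ge0$ after enlarging $K_0$.

*Large sets of levels.* Start from either problem. Fix $0<\rho<1/2$, and put $C=3K_0/(1-2\rho)$ and $\Lambda=5C$. For each sequence $\sigma$ of zeros and ones, define

$$y_\sigma=\sum_{j\ge1}\sigma_j\rho^{j/\theta},\qquad z_\sigma=-C\sum_{j\ge1}\sigma_j\rho^j.$$

Suppose that $\sigma$ and $\tau$ first differ in place $j$, with $\sigma_j=1$. Then $y_\sigma>y_\tau$, and

$$\tfrac12\rho^j\le(y_\sigma-y_\tau)^\theta\le2\rho^j,\qquad C(1-2\rho)\rho^j\le z_\tau-z_\sigma\le2C\rho^j.$$

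Consequently

$$K_0(y_\sigma-y_\tau)^\theta<z_\tau-z_\sigma<\Lambda(y_\sigma-y_\tau)^\theta.\tag{20}$$

Adjoin two state variables with $y'=z'=0$. Let their initial value range over the compact set of points $(y_\sigma,z_\sigma)$, and leave their final value free. Add $z/2$ to $f_0$ and $y/2$ to $g$. The hypotheses of the corresponding part of Theorem 5 still hold, and the new infimum at level $c$ is

$$\inf_\tau\,[z_\tau+V(c-y_\tau)].$$

For $c=y_\sigma$, the inequalities (18) and (20) show that this is attained exactly at $\tau=\sigma$. The optimal control is then the discontinuous one found above.

The points $y_\sigma$ form a self-similar Cantor set of dimension $\theta\log2/\log(1/\rho)$, which tends to $\theta$ as $\rho\to1/2$. For $N>1$, add restraints with $g_k=0$. This multiplies the set of levels by $[0,\infty)^{N-1}$ and completes the proof.

The last construction uses a Cantor set of initial states, as [11] permits, and for $\theta=1/4$ it uses a cost which is not differentiable in $u$. We do not know whether $N-3/4$ remains best possible for a smooth cost and a single initial state. Nor do we claim that the Hölder exponents in Theorem 4 are best possible.

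**8. Growth in a restraint.** In [11], the growth needed for existence may come equally well from the cost or from a restraint. For continuity, the two sources behave differently. Minimize $\int_{-1}^1(x^2-t^2)^2dt$ with $x(\pm1)=1$ and $\int_{-1}^1x'^2dt\le c$. The only optimal curve is $|t|$ for every $c\ge2$, so $Z$ contains a half line. A thin exceptional set reappears if the level of the regular restraint is replaced by the value of the minimum.

**THEOREM 7.** *Let $g_1$ be regular, and let each of $f_0,g_2,\dots,g_N$ be regular or linear. There is a set $Z'\subseteq E_N$, with $\dim Z'\le N-3/4$, which has the following property. If $(u,x)$ minimizes $\int g_1\,dt$ among the optimal pairs at level $c$, and $(V(c),c_2,\dots,c_N)\notin Z'$, then $u$ is continuous.*

*Proof.* Interchange the roles of $f_0$ and $g_1$, and let $Z'$ be the exceptional set of the new problem. The pair $(u,x)$ is optimal for that problem at the level $(V(c),c_2,\dots,c_N)$. Indeed, a competitor with smaller $\int g_1\,dt$ would belong to $\Gamma(c)$ and be optimal there, contrary to the choice of $(u,x)$. Theorem 5 gives the bound on $\dim Z'$.

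**9. Classical problems.** Consider the isoperimetric problem of order $r$,

$$\text{minimize}\int f_0(t,y,\dots,y^{(r)})\,dt,\qquad\int g_k(t,y,\dots,y^{(r)})\,dt\le c_k,$$

with any end conditions (4) on $x=(y,\dots,y^{(r-1)})$. The system with control $u=y^{(r)}$ is linear, so (5) holds. Suppose that $f_0$ is regular, and that each $g_k$ is smooth and either omits $y^{(r)}$ or contains it linearly. Then every minimizing curve is of class $C^r$, except at a set of levels of dimension at most $N-3/4$. The first example of § 7 shows that exceptional levels occur already for the Dirichlet integral with one cubic restraint.

Finally, let (1) be any smooth system, on a fixed interval and with a fixed initial state $x_0$. The terminal condition $|x(t_1)-x_1|\le R$ is the linear integral restraint

$$\int2(x-x_1)\cdot f(t,x,u)\,dt\le R^2-|x_0-x_1|^2$$

on pairs with free final state. Hence, for all radii $R>0$ outside a set of dimension at most $1/4$, every control which steers $x_0$ into this ball with least energy $\int|u|^2dt$ is continuous. No controllability or normality is required.
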